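# The Limits of First-Order Methods for Densest $k$-Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable solvers for the Densest $k$-Subgraph (D$k$S) problem run a first-order method on a continuous relaxation, so they see the graph only through products with its adjacency matrix. We ask what approximation ratio such a method can guarantee when its penalty, relaxation set and update rule may be chosen freely. For $n$-vertex graphs with nonnegative edge weights and $k=\lfloor n^{1/j}\rfloor$, where $j\ge2$ is a fixed integer, we show that the optimal exponent is $(1-1/j^2)/2$. At $k=\sqrt n$ the ratio is $n^{3/8}$. A randomized method attains this exponent with $O(\log^3n)$ gradient evaluations. Conversely, for every $\epsilon>0$ there is $c>0$ such that no method with $n^c$ evaluations improves the ratio by a factor $n^\epsilon$. The lower bound is unconditional, and it allows exact arithmetic, adaptive queries and unlimited computation. For all other $k=\lfloor n^a\rfloor$ with $0<a\le1/2$, we determine the exponent to within $1/28$.

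## Introduction

D$k$S asks for the $k$ vertices of a graph that induce the largest edge weight. The best published polynomial-time guarantee is $O(n^{1/4+\epsilon})$, at a cost of $n^{O(1/\epsilon)}$ (Bhaskara et al. 2010). Large instances are therefore handled by continuous optimization. One relaxes the constraint, adds a penalty that makes the relaxation exact, and takes a modest number of gradient steps (Liu et al. 2024; Lu, Sidiropoulos, and Konar 2025).

Liu, Liu, Ma, and Konar (2025) recently gave a particularly economical method of this kind, EP-Prox. Each iteration costs one matrix-vector product and one top-$k$ selection, and about a hundred iterations work well on graphs with millions of vertices. They prove exactness of the penalty and convergence to a critical point. Neither property says how dense the returned subgraph is.

This leaves open what a better penalty or a better iteration could achieve. We study the whole class of such methods at once, by counting gradient evaluations and placing no other restriction.

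**Contributions:** Our results concern graphs with nonnegative edge weights and $k\le\sqrt n$.

- We prove a lower bound for all randomized first-order methods that use a small power of $n$ gradient evaluations (Proposition 3). It shows that they lose a factor $n^{3/8-\epsilon}$ or more, so they are polynomially worse than polynomial-time algorithms that read the graph.
- We give a method, built from matrix-vector products, entrywise products, sampling and top-$k$ selection, that uses $O(\log^3n)$ evaluations (Proposition 2). It matches the lower bound whenever $k=\lfloor n^{1/j}\rfloor$.
- We show that randomization is necessary. A deterministic method with up to $k/10$ evaluations has ratio $\Omega(n/k)$ (Proposition 1). This covers EP-Prox.

At $k=\sqrt n$ the picture is as follows.

| Class of algorithms | Ratio on weighted graphs |
|---|---|
| Deterministic first-order, at most $k/10$ evaluations | $\Theta(n^{1/2})$ |
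| Randomized first-order, $n^{o(1)}$ evaluations | $n^{3/8\pm o(1)}$ |
| Polynomial time (Bhaskara et al. 2010) | $O(n^{1/4+\epsilon})$ |

**Notation:** We write $\circ$ for the entrywise product, $1_U$ for the indicator of $U$, $D_w$ for $\mathrm{diag}(w)$, and $A_i$ for the $i$th column of $A$. The sum of the $k$ largest entries of $x$ is $S_k(x)$. Unmarked norms are Euclidean or Frobenius. We put $d=n/k$.

## Related Work

The truncated power method (Yuan and Zhang 2013), extreme point pursuit (Liu et al. 2024), Frank–Wolfe with diagonal loading (Lu, Sidiropoulos, and Konar 2025) and EP-Prox are all first-order methods. Their analyses address exactness, convergence and the structure of stationary points; see also Lu, Sidiropoulos, and Konar (2026). Worst-case guarantees come from combinatorial algorithms (Feige, Kortsarz, and Peleg 2001; Bhaskara et al. 2010), which extend to weights at a logarithmic loss. From these we borrow the removal of high-degree vertices and the counting of small subgraphs. Our counts are estimated by sketches in the style of Alon, Matias, and Szegedy (1999).

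Oracle lower bounds go back to Nemirovski and Yudin (1983), whose resisting oracle we use in Proposition 1. For randomized matrix-vector algorithms, lower bounds are known for principal components (Simchowitz, El Alaoui, and Recht 2018), rank (Sun et al. 2019) and regression (Braverman et al. 2020). Lemma 5 uses the conditioning argument of the last two works. Celentano, Montanari, and Wu (2020) treat first-order methods with entrywise updates and a bounded number of iterations.

The closest work is that of Rashtchian et al. (2021). For $k=o(\sqrt n)$, they show that $\tilde\Omega(n/k^4)$ bounded-precision products are needed to detect a planted clique, and $\tilde\Omega(n/k)$ to find a planted biclique exactly. In those instances the planted and background densities differ by a constant factor. Garg et al. (2026) prove related memory bounds for streams. We know of no earlier determination of the approximation exponent of D$k$S in the matrix-vector model.

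## Background and Preliminaries

Let $A$ be a symmetric nonnegative $n\times n$ matrix with zero diagonal, describing a graph with $m$ edges. The *value* of a set $U$ is $1_U^\top A1_U$, and $\mathrm{OPT}$ is the largest value of a $k$-set. A penalized relaxation has the form

$$\min_{x\in\mathcal X}\ -x^\top Ax+\lambda h(x).$$

Liu, Liu, Ma, and Konar take $\mathcal X=[0,1]^n$ and $h(x)=\mathbf 1^\top x-2S_k(x)$. Whatever $\mathcal X$ and $h$ are, the graph enters the gradient only through $Ax$.

**Definition 1 (First-Order Method).** A first-order method with $q$ calls chooses $x_1,\dots,x_q\in\mathbb R^n$, receives each $Ax_t$ exactly, and outputs a $k$-set. Each choice may be any measurable function of the earlier answers and of private randomness.

This permits arbitrary proximal maps, extrapolation, penalty schedules, restarts and rounding. It excludes methods that read the entries of $A$ directly.

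Weights are necessary for lower bounds in this model, because one exact product with $(2,4,\dots,2^n)^\top$ reveals an unweighted graph. The solvers listed above apply to weighted graphs without change.

For nonzero $x\ge0$, define

$$\mathrm{val}(x)=\frac{S_k(Ax)}{\max\{\|x\|_1,\ k\|x\|_\infty\}}.$$

To *test* $x$ means to run the following procedure.

**Lemma 1.** For $k\ge2$, a $k$-set of value at least $k\,\mathrm{val}(x)/36$ can be found with $O(1)$ calls.

*Proof of Lemma 1:* Let $T$ index the $k$ largest entries of $Ax$, and let $U$ index those of $A1_T$. The vector $x'=kx/\max\{\|x\|_1,k\|x\|_\infty\}$ lies in $[0,1]^n$ and has sum at most $k$. Hence $1_U^\top A1_T\ge x'^\top A1_T=k\,\mathrm{val}(x)$. Split $U\cup T$ into at most six parts of size at most $k/2$, and pad the best union of two parts. ∎

## Proposed Approach

**Deterministic Methods:** We first settle the class that contains the existing solvers.

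**Proposition 1.** Let $100\le k\le\sqrt n$. Every deterministic first-order method with $q\le k/10$ calls has ratio $\Omega(n/k)$ on some weighted graph, even if it is told $\|A\|_2$. Ratio $O(n/k)$ is attained with $O(1)$ calls.

*Proof of Proposition 1:* If $U$ holds the $k$ largest weighted degrees, then $\mathrm{OPT}\le\|A1_U\|_1\le n\,\mathrm{val}(1_U)$. Lemma 1 gives the upper bound.

For the lower bound, put $n'=\lfloor n/2\rfloor$ and $\rho=k/(4(n'-k))$. Run the method on the bipartite graph with $n'\times n'$ weight matrix $B_0=\rho\mathbf 1\mathbf 1^\top$. Let $V$ collect the $2q$ halves of its queries. Choose $I\subset[n']$ of size $n'-k$ that avoids all indices used by the output. The polytope

$$\{x\in[0,1]^{n'}:\ \mathrm{supp}\,x\subseteq I,\ \ \mathbf 1^\top x=k/4,\ \ V^\top(x-\rho1_I)=0\}$$

contains $\rho1_I$. A vertex $x$ of it has at most $2q+1$ fractional entries, so between $k/25$ and $k/4$ entries equal one.

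Put $u=x-\rho1_I$ and $B=B_0+uu^\top$. This matrix is nonnegative and gives the same answers as $B_0$. It has the same spectral norm, since $u\perp\mathbf 1$ and $\|u\|^2\le k/4\le\rho n'$. On $B$ the output has value at most $\rho k^2$, whereas $\mathrm{OPT}=\Omega(k^2)$. ∎

**A Randomized Method:** Fix an integer $j\ge2$ and define

$$\phi_j=\sqrt n\,k^{-1/(2j)},\qquad \psi_j=(n/k)^{(j+1)/(2j)}.$$

The method counts weighted copies of $K_{2,j}$. For $P\subseteq[n]$ and $i\in P$, let

$$\omega(i_1,\dots,i_j)=\|A_{i_1}\circ\cdots\circ A_{i_j}\|_1^2,\qquad \Omega_i=\sum_{i_2,\dots,i_j\in P}\omega(i,i_2,\dots,i_j),\qquad \Omega(P)=\sum_{i\in P}\Omega_i .$$

**Lemma 2.** Given $x\ge0$, $P$ and $0\le r<j$, we can use $O(\log n)$ calls to estimate all of the sums

$$\sum_{i_1,\dots,i_r\in P}\|x\circ A_i\circ A_{i_1}\circ\cdots\circ A_{i_r}\|_1^2,\qquad i\in[n].$$

With probability $1-n^{-3}$, every estimate lies between its sum and twice its sum.

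*Proof of Lemma 2:* Take independent standard Gaussian vectors $g_1,\dots,g_r$ supported on $P$, and let $y=A(x\circ Ag_1\circ\cdots\circ Ag_r)$. The $i$th sum equals $\mathbb Ey_i^2$. Gaussian hypercontractivity gives $\mathbb Ey_i^4\le9^r(\mathbb Ey_i^2)^2$, so a rescaled median of means suffices. ∎

Lemma 2 estimates every $\Omega_i$. It also estimates the conditional marginals of $\omega$ on $P^j$. We can therefore sample a tuple one entry at a time, so that each prefix has at least $2^{-j}$ times its probability under $\omega/\Omega(P)$.

**Algorithm 1.** Set $\Omega_*=2^{j+3}(d^{j+1}k^{1-j}+d^j)$.

1. Test the indicator of the $k$ vertices of largest weighted degree. Set their rows and columns to zero, and put $P=[n]$.
2. While $P\ne\emptyset$, compute $\hat\Omega_i\in[\Omega_i,2\Omega_i]$ for $i\in P$. Let $\hat\Omega$ be their sum, and let $U$ index the $k$ largest, with $U=P$ if $|P|<k$.
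   - **(a)** If $\hat\Omega\le\Omega_*|P|$, delete from $P$ every $i$ with $\hat\Omega_i\le2\Omega_*$.
   - **(b)** Otherwise, if $\sum_{i\in U}\hat\Omega_i\ge\hat\Omega/(16j)$, test $1_U$ and delete $U$ from $P$.
   - **(c)** Otherwise, repeat the following $O(\log n)$ times and stop. Draw $k$ independent vertices with probabilities $\hat\Omega_i/\hat\Omega$, and test their indicator. Then sample a tuple as above, and test $A_{i_1}\circ\cdots\circ A_{i_l}$ for each $l<j$.

We run this on $O(\log n)$ rescalings of $A$ and keep the best set found.

**Proposition 2.** Let $j\ge2$ be fixed and $2\le k\le\sqrt n$. On every graph with nonnegative weights, this method has ratio $O(\max\{\phi_j,\psi_j\})$ with probability $1-O(1/n)$. It uses $O(\log^3n)$ calls and $O((m+n)\log^3n)$ arithmetic operations.

The proof is in Part A of the supplementary material.

**The Lower Bound:** Our main result has the minimum in place of the maximum.

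**Proposition 3.** Fix an integer $j\ge2$, a number $a\in(0,1/2]$ and $\epsilon>0$, and let $k=\lfloor n^a\rfloor$. There is $c>0$ with the following property. For every first-order method with at most $n^c$ calls, there is an $n$-vertex bipartite graph with nonnegative weights on which, with probability $1-o(1)$, the output has value at most

$$\frac{n^\epsilon}{\min\{\phi_j,\psi_j\}}\,\mathrm{OPT}.$$

**Corollary 1.** Consider weighted graphs, $k=\lfloor n^a\rfloor$, and randomized methods with $n^{o(1)}$ calls. If $a=1/j$ for an integer $j\ge2$, the optimal exponent of the ratio is $(1-1/j^2)/2$. For every $a\in(0,1/2]$ it is at least $3/8$, and Propositions 2 and 3 determine it to within $1/28$.

*Proof of Corollary 1:* The exponents of $\phi_j$ and $\psi_j$ are $f_j=(1-a/j)/2$ and $g_j=(1-a)(1+1/j)/2$. They coincide at $a=1/j$, and both are at least $3/8$ for $j=2$. For $1/(j+1)\le a\le1/j$, the optimal exponent lies between $f_j$ and $\min\{g_j,f_{j+1}\}$. The difference is at most $\min\{1/4-a/2,\ a/12\}\le1/28$ if $j=2$, and at most $1/72$ otherwise. ∎

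The hard graph is the sum of sparse Gaussian noise, a low-rank *decoy* and a planted dense block. Informally, at $k=\sqrt n$ it works as follows. If the planted weight is $\beta$, a fresh query has signal-to-noise ratio about $\beta$ on planted vertices. Feeding the answer back raises this to $\beta^2\sqrt k$, but it also raises the decoy to the noise level. When $\beta\ll k^{-1/4}$, the decoy stays ahead from then on. The planted degree at this threshold is $k^{3/4}=n^{3/8}$.

The proof must rule out every way of amplifying the block while cancelling the decoy. Part B replaces the sparse noise by a noisy oracle. Part C shows that any substantial correlation with the block forces a larger response from the decoy.

## Conclusion

For weighted D$k$S with $k=\lfloor n^{1/j}\rfloor$, we found the optimal approximation exponent of first-order methods with $n^{o(1)}$ calls. No choice of penalty or relaxation set brings such a method to the polynomial-time guarantee, although randomization gives a polynomial gain over the existing deterministic iterations. These are worst-case statements, and they are consistent with good performance on real networks. We have not closed the gap between the points $a=1/j$, treated $k>\sqrt n$, or proved a lower bound for unweighted graphs with finite-precision products.

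## A: Proof of Proposition 2

Let $D=C_j\max\{\phi_j,\psi_j\}$ for a large constant $C_j$. Since $\mathbf 1^\top A\mathbf 1/n^2\le\mathrm{OPT}\le\mathbf 1^\top A\mathbf 1$, we can list $O(\log n)$ rescalings, one of which has $kD\le\mathrm{OPT}\le2kD$. Assume that all estimates are accurate.

Case (a) halves $|P|$. Case (b) multiplies $\Omega(P)$ by at most $1-1/(32j)$, and it occurs only when $1\le\Omega(P)\le n^{O(j)}$. Each run thus has $O(\log n)$ rounds, and we stop it at that bound. This gives the stated cost.

At the correct scale, it suffices by Lemma 1 to find a test with $\mathrm{val}\ge1/(64j)$. We may assume that the tests in Step 1 and case (b) have $\mathrm{val}\le1$. The first test has $\mathrm{val}$ at least $1/d$ times the $k$th largest degree. So all degrees are at most $d$ after Step 1, and an optimal set $S$ loses at most $2k$ in value.

**Case (c) is reached.** Suppose instead that $P$ becomes empty. Let $S'$ be $S$ without the vertices deleted in case (b). Each such round removes at most $k$ from $1_S^\top A1_{S'}$, so $1_S^\top A1_{S'}\ge kD/2$. By convexity, applied twice,

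$$\Omega(S')\ge\sum_{u,u'\in S}\Big(\sum_{i\in S'}A_{ui}A_{u'i}\Big)^j\ge k^2\Big(\frac{D^2}{4k}\Big)^j.$$

Every vertex of $S'$ was deleted in case (a). Charging each tuple to its first deleted vertex gives $\Omega(S')\le2jk\Omega_*$. Hence $D^{2j}=O(k^{j-1}\Omega_*)=O(\psi_j^{2j}+\phi_j^{2j})$, which is false for large $C_j$.

**Case (c) succeeds.** Call a vertex *heavy* if it has an edge of weight above 1, and *light* otherwise. Put $\mu_i=\hat\Omega_i/\hat\Omega$.

Suppose the heavy vertices have $\mu$-mass at least $1/(8j)$. Those outside $U$ have mass at least $1/(16j)$, and each has $\mu_i\le1/k$. So the $k$ draws contain at least $k/(32j)$ distinct heavy vertices in expectation, and at least $k/(64j)$ with constant probability. Choosing a heavy edge at each of them shows that the test has $\mathrm{val}\ge1/(64j)$.

Otherwise, tuples that contain a heavy vertex carry at most $\Omega(P)/4$. We bound the weight of the light tuples all of whose proper prefixes have $\mathrm{val}\le1$.

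Let $x\in[0,1]^n$ be the product for such a prefix, $N=\|x\|_1$ and $y=Ax$. Then $S_k(y)\le N+k$ and $\|y\|_1\le dN$. Also $y_i\le N$ for light $i$. Treating the $k$ largest entries separately, and using $k\le d$,

$$\sum_{i\text{ light}}y_i^2\le N(N+k)+dN\,\frac{N+k}k\le\frac{2d}k(N^2+kN).$$

Appending $i$ to the prefix changes $N$ to $y_i$. Let $M_l$ be the sum of $N^2$ over light tuples of length $l$ whose proper prefixes have $\mathrm{val}\le1$. The corresponding sum of $N$ is at most $|P|d^l$. Therefore

$$M_1\le|P|d^2,\qquad M_{l+1}\le\frac{2d}k\big(M_l+k|P|d^l\big).$$

This gives $M_j\le|P|\Omega_*/8\le\Omega(P)/4$. At least half of $\Omega(P)$ thus lies on tuples having a proper prefix with $\mathrm{val}>1$, and each sample finds one with probability at least $2^{-j-1}$. ∎

## B: Reduction to a Noisy Oracle

From now on the graph is bipartite with $n$ vertices on each side, so $k\le\sqrt{2n}$ and $k\le2d$. This changes only constants. Its weight matrix is

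$$B=(\ln n)\,\Gamma+W+M,\tag{1}$$

where $M$ is a symmetric matrix chosen in Part C.

For $0\le\ell\le\log_2k$, draw an $n\times n$ matrix $H^\ell$ with independent Bernoulli$(2^{-\ell})$ entries. By Bernstein's inequality and a union bound, we can fix these matrices so that, for all $I,I'\subseteq[n]$ and $\vartheta\in(0,1]$,

$$\big|1_I^\top H^\ell1_{I'}-2^{-\ell}|I||I'|\big|\le\vartheta2^{-\ell}|I||I'|+O(\vartheta^{-1}\log n)(|I|+|I'|).\tag{2}$$

Put $\Gamma=k^{-1}\sum_\ell2^\ell H^\ell$. Its entries are at least $1/k$, and by (2) each $k\times k$ submatrix has sum $O(k\log n)$. The entries of $W$ are independent, with $W_{ii'}\sim N(0,\Gamma_{ii'}^2)$.

A *profile* is a vector with entries $w_i=\sqrt{\min\{\pi(i),k\}/k}$, for a permutation $\pi$ of $[n]$. The next lemma resembles the tangent-space inequality of matrix completion (Candès and Recht 2009). It holds for all subspaces at once and needs no incoherence.

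**Lemma 3.** For every linear space $\mathcal T$ of matrices of rank at most $\varrho$, there is a profile $w$ such that

$$\|D_wXD_w\|^2\le O(\varrho^3k\log^3n)\,\|\Gamma\circ X\|^2\qquad(X\in\mathcal T).$$

*Proof of Lemma 3:* Fix $\ell$, and write $H=H^\ell$ and $p=2^{-\ell}$. Decomposing the positive and negative parts of $x$ and $y$ into level sets, (2) gives

$$|x^\top(H-p\mathbf 1\mathbf 1^\top)y|\le\vartheta p\|x\|_1\|y\|_1+O(\vartheta^{-1}\log n)(\|x\|_1\|y\|_\infty+\|x\|_\infty\|y\|_1).$$

Let $X=\sum_e\lambda_eu_ev_e^\top$ be a singular value decomposition, and let $\mu(X)$ be the largest squared norm of a row or column. Apply the last inequality with $\vartheta=1/(2\varrho)$ to $x=u_e\circ u_{e'}$ and $y=v_e\circ v_{e'}$. These vectors have $\ell_1$ norm at most 1, and $\lambda_e\lambda_{e'}\max\{\|x\|_\infty,\|y\|_\infty\}\le\mu(X)$. Multiplying by $\lambda_e\lambda_{e'}$ and summing yields

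$$\|H\circ X\|^2\ge\tfrac p2\|X\|^2-O(\varrho^3\log n)\,\mu(X).\tag{3}$$

Write $X_{-T}$ for $X$ with the rows and columns in $T$ set to zero. Let $X$ be any centered Gaussian element of $\mathcal T$ with $\mathbb E\|X\|^2=1$. Let $T$ contain the indices whose row or column has expected squared norm above $2/t$. Then $|T|\le t$, and Gaussian concentration gives $\mathbb E\mu(X_{-T})=O(\log n)/t$. For a suitable $t=O(\varrho^3\log^2n)/p$, applying (3) to $X_{-T}$ gives

$$\mathbb E\big[\|H\circ X\|^2-\tfrac p2\|X_{-T}\|^2+\tfrac p8\|X\|^2\big]\ge0.$$

This expression is linear in the covariance of $X$. By the minimax theorem, there is a random set $T$ of size at most $t$ for which the inequality holds, in expectation over $T$, for every fixed $X\in\mathcal T$. Let $T'=\{i:\Pr(i\in T)>1/4\}$. Then $|T'|\le4t$ and $\mathbb E\|X_{-T}\|^2\ge\frac12\|X_{-T'}\|^2$. Hence

$$\|X_{-T'}\|^2\le\tfrac4p\|H\circ X\|^2+\tfrac12\|X\|^2\qquad(X\in\mathcal T).$$

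Apply this again to the space $\{X_{-T'}\}$, and continue for $\lceil\log_2n\rceil$ rounds. We obtain a set $T_\ell$ of size at most $2^\ell\kappa$, where $\kappa=O(\varrho^3\log^3n)$, such that

$$\|X_{-T_\ell}\|^2\le8\cdot2^\ell\|H^\ell\circ X\|^2+\|X\|^2/n.$$

We may take $T_0=\emptyset$. Summing gives $\sum_\ell2^\ell\|X_{-T_\ell}\|^2\le9k^2\|\Gamma\circ X\|^2$.

Let $\pi$ list $T_1,T_2,\dots$ in turn, followed by the other indices. An index in a position beyond $2^{\ell+1}\kappa$ is outside $T_\ell$. So for all $i,i'$ there is $\ell$ with $i,i'\notin T_\ell$ and

$$2^\ell\ge\frac{\min\{\pi(i),\pi(i'),k\}}{4\kappa}\ge\frac{kw_i^2w_{i'}^2}{4\kappa}.$$

The lemma follows. ∎

Let $Q=\lceil n^{c_0}\rceil$, with $c_0>0$ to be chosen, and let $\sigma=1/(Q\sqrt k)$. A *noisy query* consists of a profile $w$ and a vector $v$ with $\|w\circ v\|\le1$. Its answer is $Mv/\sigma+w\circ\xi$, where $\xi$ is a fresh standard Gaussian vector.

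**Lemma 4.** Consider a first-order method with $q\le\sqrt Q/2$ calls to the graph (1). There is an algorithm with $Q$ noisy queries whose output has the same law, for every symmetric $M$.

*Proof of Lemma 4:* Let $\mathcal V$ be the span of the halves of the calls made so far, including the current one. It suffices to simulate $\langle X,B\rangle$ for all $X$ in

$$\mathcal T=\mathrm{span}\{uv^\top,\ vu^\top:\ u\in\mathbb R^n,\ v\in\mathcal V\}.$$

These matrices have rank at most $4q$. Lemma 3 gives a profile with $\sigma\|D_wXD_w\|\le\|\Gamma\circ X\|$ on $\mathcal T$.

Use the inner product $\langle\Gamma\circ X,\Gamma\circ X'\rangle$, and take an orthonormal basis $X_1,X_2,\dots$ for the complement in $\mathcal T$ of the previous call's space. Given $M$ and the past, the variables $\langle X_e,W\rangle$ are independent standard Gaussians. So we must generate $(\langle X_e,M\rangle)_e$ plus standard Gaussian noise.

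Let $O$ be an orthonormal basis matrix of $D_w\mathcal V$, and put $M'=D_w^{-1}MD_w^{-1}$. At most $4q$ noisy queries give two copies of $M'O$ with independent $N(0,\sigma^2)$ errors in their entries. For $X\in\mathcal T$ and $X'=D_wXD_w$, we have

$$\langle X,M\rangle=\langle X'O,M'O\rangle+\langle(I-OO^\top)X'^\top O,M'O\rangle.$$

Use one copy in each term. The resulting estimate is linear in $X$, and its error is centered Gaussian with variance $\sigma^2\|X'\|^2\le\|\Gamma\circ X\|^2$. The errors for $X_1,X_2,\dots$ thus have a known covariance at most $I$. Adding independent Gaussian noise makes it equal to $I$. ∎

## C: Proof of Proposition 3

### The instance

Assume $\epsilon<a/100$, and set

$$\eta=n^{-\epsilon},\qquad R=Q^6,\qquad L=\lceil1/\epsilon\rceil,\qquad J=R^{3L}.$$

We write $x\lesssim y$ if $x\le Q^{O(1)}y$, where the exponent depends only on $\epsilon$ and $j$. We choose $c_0$ so small that each of the finitely many such factors below is at most $\eta^{-1/4}$.

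Put $\gamma_*=\min\{\phi_j,\psi_j\}/\sqrt n$. Then

$$\sqrt k\,\gamma_*^j\le1,\qquad 1\le\gamma_*\sqrt k,\qquad \gamma_*^2k\le(\gamma_*\sqrt k)^j\le\sqrt d.\tag{4}$$

The remaining parameters are

$$\gamma=\eta^3\gamma_*,\qquad\beta=\eta\gamma\sigma\sqrt d,\qquad\rho=\eta/d,\qquad\lambda=1/(R^3k).$$

Draw the following independently:

- a set $S\subseteq[n]$ containing each index with probability $\rho$, with indicator $s$;
- centers $\theta_1,\dots,\theta_J\sim N(0,I_R)$, and uniform types $\tau_1,\dots,\tau_n\in[J]$;
- standard Gaussian matrices $Z_0\in\mathbb R^{n\times R}$ and $X\in\mathbb R^{R\times R}$.

Let $Z$ have rows $z_i=(Z_0)_{i\cdot}+\eta\theta_{\tau_i}$, let $G=XX^\top$, and put

$$M=\lambda ZGZ^\top+\beta ss^\top.$$

With probability $1-o(1)$,

$$\|\theta_l\|\le2\sqrt R,\quad\|z_i\|\le3\sqrt R,\quad R^{-2}I\preceq G\preceq9RI,\quad\eta k/2\le|S|\le k/2,\tag{5}$$

and $|W|\le\frac12(\ln n)\Gamma$ entrywise. The lower bound on $G$ uses $\Pr(\sigma_{\min}(X)\le t/\sqrt R)=O(t)$ (Edelman 1988).

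On this event $\lambda ZGZ^\top$ has entries at most $1/k$ in absolute value, so $B\ge0$. A $k$-set that avoids both copies of $S$ has value $O(k\log^2n)$, while

$$\mathrm{OPT}\ge2\beta|S|^2\ge\frac{\eta^6}{2Q}\,k\min\{\phi_j,\psi_j\}.\tag{6}$$

By Lemma 4, it remains to show that an algorithm with $Q$ noisy queries misses $S$ with probability $1-o(1)$. We fix its private randomness.

### The invariant

The answer to the query $(v_t,w_t)$ is

$$y_t=Zc(v_t)+b(v_t)s+w_t\circ\xi_t,\qquad c(v)=\tfrac\lambda\sigma GZ^\top v,\qquad b(v)=\eta\gamma\sqrt d\,\langle s,v\rangle.$$

We add to (5) the event, also of probability $1-o(1)$, that every row of $[\xi_1,\dots,\xi_Q]$ has norm at most $2\sqrt Q$.

Let $\mathcal V_t=\mathrm{span}(v_1,\dots,v_t)$. Let $\bar w_t$ be the entrywise minimum of $w_1,\dots,w_t$, and put $\nu_t(v)=\|\bar w_t\circ v\|$. Then $\nu_t(v)\le\|v\|$, and $\nu_t(v_u)\le1$ for $u\le t$.

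Starting from $E_0=\emptyset$, form $E_t$ by adding to $E_{t-1}$ every $i$ such that $\bar w_{t,i}<1$, or $\bar w_{t,i}|v_i|>\nu_t(v)/\sqrt d$ for some $v\in\mathcal V_t$. The second condition holds for at most $Qd$ indices, because leverage scores sum to the dimension. Form $E_{Q+1}$ by adding the indices of the output. Then $|E_t|\lesssim d$. For $v\in\mathcal V_t$, the definition of a profile and the Cauchy–Schwarz inequality give

$$\sum_{i:\,\bar w_{t,i}<1}\bar w_{t,i}^{-2}\lesssim k,\qquad\sum_{i\in E_t}|v_i|\lesssim\sqrt d\,\nu_t(v),\qquad\max_{i\notin E_t}|v_i|\le\frac{\nu_t(v)}{\sqrt d}.\tag{7}$$

Say that $S$ is *hidden at time $t$* if $|S|\le k$, $S\cap E_t=\emptyset$, and all $v\in\mathcal V_t$ satisfy

$$|b(v)|\le\gamma\nu_t(v)+\eta\|c(v)\|,\qquad|b(v)|\le\gamma\sqrt k\,\nu_t(v).\tag{8}$$

When analyzing step $t$, let $V$, $Y$ and $C$ have columns $v_u$, $y_u$ and $c(v_u)$ for $u<t$. Let $b=(b(v_u))_{u<t}$. The matrix $Y$ determines $V$, $\mathcal V_t$, $E_t$ and the first $t$ profiles.

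If $S$ is hidden at time $t-1$, the Hahn–Banach theorem applied to (8) gives $\delta\in\mathbb R^R$ and $f\in\mathbb R^n$ with

$$b=b_0+C^\top\delta,\qquad b_0=V^\top(\bar w_{t-1}\circ f),\qquad\|\delta\|\le\eta,\qquad\|f\|\le\gamma.\tag{9}$$

We take the pair of least norm, which is a function of $(S,Y,C)$. Note that $\|b_0\|\le\sqrt Q\gamma$ and $\|b\|\le\sqrt{Qk}\,\gamma$.

### Three likely events

The first event says that the algorithm cannot cancel the decoy. Write $1_l$ for the indicator of the indices of type $l$.

**Lemma 5.** With probability $1-o(1)$, all $v\in\mathcal V_Q$ and $l\in[J]$ satisfy

$$\|v\|+\eta|\langle v,1_l\rangle|\lesssim\sqrt k\,\|c(v)\|.$$

*Proof of Lemma 5:* Given $\tau$, the columns of $Z$ are independent $N(0,\Xi)$ vectors, where $\Xi=I+\eta^2\sum_l1_l1_l^\top$. By (5), it suffices to show that $\|Z^\top v\|^2\ge v^\top\Xi v$ on $\mathcal V_Q$. An observer who knows $Z$, $\tau$, $S$ and the noise can run the algorithm, and decide this event, with $Q$ adaptive products with $G$.

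Suppose $X$ has $N$ columns and $u$ is a unit vector. Then $Gu=\chi^2u+\chi g$, where $\chi^2$ is chi-squared with $N$ degrees of freedom and $g$ is an independent standard Gaussian vector in $u^\perp$. Moreover, $G-Guu^\top G/\chi^2$ is an independent Wishart matrix on $u^\perp$ with $N-1$ degrees of freedom.

Iterating, the observer's view depends on $N$ only through $Q$ independent chi-squared variables. Changing $N$ from $R$ to $R-16Q$ therefore changes its law by $O(Q^2/\sqrt R)=o(1)$ in total variation.

After this change, let $O$ be an $R\times16Q$ orthonormal basis matrix of $\ker X^\top$. The run depends on $Z$ only through $ZX$, and $ZO$ is independent of $ZX$ given $X$ and $\tau$. If $V'$ is a $\Xi$-orthonormal basis of $\mathcal V_Q$, then $O^\top Z^\top V'$ is a standard Gaussian matrix with $16Q$ rows and at most $Q$ columns. Its least singular value is at least 1 with probability $1-o(1)$. ∎

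**Lemma 6.** With probability $1-o(1)$, every real polynomial $P$ of degree at most $L$ in $R$ variables satisfies $|P(\theta)|\lesssim\max_l|P(\theta_l)|$ for all complex $\theta$ with $\|\theta\|\le4\sqrt R$.

*Proof of Lemma 6:* The orthonormal Hermite basis has $N\le(R+1)^L$ elements. Its empirical second-moment matrix over the $\theta_l$ has expected squared distance at most $9^LN^2/J=o(1)$ from the identity. So with probability $1-o(1)$, the coefficient vector of every $P$ has norm at most $2\max_l|P(\theta_l)|$. Each basis element is $\lesssim1$ on the stated ball. ∎

For the third event, fix $t$ and let $Y_i$ be the $i$th row of $Y$. Let $p_i$ be the centered Gaussian density with covariance

$$\Sigma_i=C^\top C+\mathrm{diag}(w_{1,i}^2,\dots,w_{t-1,i}^2).$$

For $e\in\{0,1\}$, put $\chi_i(l,e)=1\{\tau_i=l,\ s_i=e\}$. Define a probability vector $\hat\chi_i$ by

$$\hat\chi_i(l,e)\ \propto\ \rho^e(1-\rho)^{1-e}\,p_i(Y_i-\eta C^\top\theta_l-eb).$$

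**Lemma 7.** With probability $1-o(1)$, all $t\le Q$, $l\in[J]$ and $v\in\mathcal V_t$ satisfy

$$\Big|\sum_iv_i\big(\chi_i(l,0)-\hat\chi_i(l,0)\big)\Big|\lesssim\|v\|.$$

If also $\hat\chi_i(l,1)\le1/d$ for all $i\notin E_t$, then

$$\Big|\sum_{i\notin E_t}v_i\big(\chi_i(l,1)-\hat\chi_i(l,1)\big)\Big|\lesssim\nu_t(v)/\sqrt d.$$

*Proof of Lemma 7:* First consider a reference experiment in which the first $t-1$ answers are generated with prescribed constants $(C,b)$. Given $Y$ and the centers, the joint density factors over rows. So the pairs $(\tau_i,s_i)$ are conditionally independent, with laws $\hat\chi_i$.

For the first bound, apply Hoeffding's inequality to an orthonormal basis of $\mathcal V_t$. For the second, apply Bernstein's inequality and (7) to a $\nu_t$-orthonormal basis, allowing $2/d$ in place of $1/d$. Both bounds hold except with probability $\exp(-Q^2R)$.

In the true experiment, $(C,b)$ and $Y$ have entries of size $n^{O(1)}$ on the event (5). Round $(C,b)$ to a grid whose mesh is a sufficiently small power of $1/n$. Since $w_{u,i}^2\ge1/k$ and $\Sigma_i\succeq I/k$, this changes the density of the answers by a factor at most 2, and each $\hat\chi_i(l,e)$ by at most $n^{-2}$.

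The true failure probability on (5) is therefore at most twice the sum of the reference failure probabilities over the grid. The grid has $\exp(O(QR\log n))$ points, so this sum is $o(1/Q)$. ∎

### The invariant propagates

**Lemma 8.** Assume (5) and the conclusions of Lemmas 5–7. Let $t\le Q$. If $S$ is hidden at time $t-1$ and $S\cap E_t=\emptyset$, then $S$ is hidden at time $t$.

*Proof of Lemma 8:* Fix $v\in\mathcal V_t$, and abbreviate $\nu=\nu_t(v)$, $\bar w=\bar w_t$ and $E=E_t$. By (9) and Lemma 5, every vector $\alpha$ satisfies

$$|\langle b_0,\alpha\rangle|\le\gamma\|V\alpha\|\lesssim\gamma\sqrt k\,\|C\alpha\|.$$

Hence $b_0=C^\top\delta_0$ for some $\delta_0$ with $\|\delta_0\|\lesssim\gamma\sqrt k$.

Define entire functions of $x\in\mathbb C^R$ by

$$F_i(x)=\frac{p_i(Y_i-C^\top x)}{J^{-1}\sum_{l,e}\rho^e(1-\rho)^{1-e}p_i(Y_i-\eta C^\top\theta_l-eb)},\qquad F^I(x)=\sum_{i\in I}v_iF_i(x),$$

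and let $F=F^{[n]}$. With $x_l=\eta\theta_l+\delta+\delta_0$, we have

$$\hat\chi_i(l,0)=\frac{1-\rho}JF_i(\eta\theta_l),\qquad\hat\chi_i(l,1)=\frac\rho JF_i(x_l).$$

Put $|x|_i=\|\Sigma_i^{-1/2}C^\top x\|$, which is at most $\min\{\|x\|,\|C^\top x\|/\bar w_i\}$. Since $\bar w_i=1$ on $S$, (5) and (9) give $\|\Sigma_i^{-1/2}Y_i\|\le R$. Thus, for $|x|_i\le1/R$, the ratio $p_i(Y_i-C^\top x)/p_i(Y_i)$ has modulus between $\exp(-3/2)$ and $\exp(3/2)$. This applies in particular to each $x=\eta\theta_l$, so

$$|F_i(x)|\le50\qquad\text{whenever }|x|_i\le1/R.\tag{10}$$

*Step 1: a first bound.* If $\bar w_i=1$, then $|x_l|_i\le2\eta\sqrt R+\eta+\sqrt Q\gamma\le1/R$. So $\hat\chi_i(l,1)\le1/d$ outside $E$. Since $S\cap E=\emptyset$, Lemma 7 gives

$$\Big|\sum_iv_i\chi_i(l,1)\Big|\lesssim\rho\,|F^{E^c}(x_l)|+\nu/\sqrt d.\tag{11}$$

By (10), $|F^{E^c}(x_l)|\le50\sqrt n\,\nu$. The left side of (11) is therefore $\lesssim\sqrt{k/d}\,\nu$. Summing over $l$ gives $|b(v)|\lesssim\eta\gamma\sqrt k\,\nu$, which proves the second part of (8).

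*Step 2: $F$ is small near the origin.* Put $\mu=\sqrt k\,\|c(v)\|/\eta$. Step 1 and Lemmas 7 and 5 give

$$|F(\eta\theta_l)|\lesssim|\langle v,1_l\rangle|+\|v\|\lesssim\mu\qquad(l\in[J]).$$

By (10), $|F|\le50\sqrt n\|v\|$ on the complex ball of radius $1/R$. On the ball of radius $4\eta\sqrt R$, Cauchy's estimate shows that $F$ differs from its Taylor polynomial of degree $L$ by at most

$$100\sqrt n\,\|v\|\,(4\eta R^{3/2})^{L+1}\le\|v\|\lesssim\mu.$$

Apply Lemma 6 to that polynomial, with its argument scaled by $\eta$. We obtain

$$|F(x)|\lesssim\mu\qquad\text{for all complex }x\text{ with }\|x\|\le4\eta\sqrt R.\tag{12}$$

*Step 3: extrapolation to $x_l$.* Restrict all functions to the line $x(z)=\eta\theta_l+\delta+z\delta_0$. Write $[\,\cdot\,]_\ell$ for the coefficient of $z^\ell$, and put $\zeta=\eta^2/(\gamma\sqrt k)=1/(\eta\gamma_*\sqrt k)$.

The bound (12) applies for $|z|\le\zeta$. The bound (10) applies for $|z|\le\zeta\sqrt k\,\bar w_i$, because $C^\top\delta_0=b_0$. Hence

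$$|[F]_\ell|\lesssim\mu\zeta^{-\ell},\qquad|[F_i]_\ell|\le50(\zeta\sqrt k\,\bar w_i)^{-\ell}.$$

Let $I=\{i:\bar w_i=1\}$. For $\ell\ge1$, use $\sqrt k\,\bar w_i\ge1$ and (7) to get

$$|[F^{I^c}]_\ell|\le50\zeta^{-\ell}\|v\|\Big(\sum_{i\notin I}\frac1{k\bar w_i^2}\Big)^{1/2}\lesssim\mu\zeta^{-\ell}.$$

For $\ell=0$, (7) gives $|[F^{I^c}]_0|\lesssim\sqrt d\,\nu$.

We bound the coefficients of $F^I=F-F^{I^c}$ in this way for $\ell<j$. For $\ell\ge j$ we use the direct bound $|[F^I]_\ell|\le50\sqrt n\,\nu(\eta\gamma_*)^\ell$. Summing at $z=1$ and applying (4),

$$|F^I(x_l)|\lesssim\sqrt d\,\nu+\mu(\gamma_*\sqrt k)^{j-1}+\sqrt n\,\gamma_*^j\nu\ \lesssim\ \sqrt d\,\nu+\mu(\gamma_*\sqrt k)^{j-1}.$$

By (7) and (10), the indices in $I\cap E$ contribute $\lesssim\sqrt d\,\nu$. So $F^{E^c}(x_l)$ obeys the same bound. Substituting in (11) and summing over $l$,

$$|b(v)|\lesssim\eta\gamma\nu+\eta^4\frac{(\gamma_*\sqrt k)^j}{\sqrt d}\|c(v)\|\le\eta\gamma\nu+\eta^4\|c(v)\|.$$

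The implicit factor does not depend on $t$ and is at most $\eta^{-1/4}$. This proves the first part of (8). ∎

### A hidden set is not found

**Lemma 9.** For each $t\le Q+1$, the probability that (5) holds, $S$ is hidden at time $t-1$, and $S\cap E_t\ne\emptyset$ is $\lesssim\sqrt\eta$.

*Proof of Lemma 9:* Condition on the centers and types. Put $K=G^{-1}$ and $g=(Z_0,\xi_1,\dots,\xi_{t-1})$. Let $\mathcal K_u$ be the set of symmetric matrices with spectrum in $[R^{-u},R^u]$.

For fixed sets $S_1,\dots,S_r$, let $\mathbb P_{S_1,\dots,S_r}$ denote the experiment in which $ss^\top$ is replaced by $\sum_es_es_e^\top$. Let $\mathbb P_0$ denote the experiment with no planted set. Whether a set is hidden at time $t-1$ depends only on that set and $(Y,C)$, so the notion applies in all these experiments.

*A change of variables.* For a hidden set $S$, take the data (9) and put $h=(\sigma/\beta)\,\bar w_{t-1}\circ f$. Define

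$$\Delta_S=\Big((s-h)\delta^\top,\ \ \big(sb_0^\top+h(b-b_0)^\top\big)\oslash w\Big),\qquad\Delta^K_S=\tfrac\lambda\beta\delta\delta^\top,$$

where $\oslash w$ divides entry $(i,u)$ by $w_{u,i}$. The planted experiment is described by the equations

$$KC=\tfrac\lambda\sigma Z^\top V,\qquad Y=ZC+sb^\top+[w_u\circ\xi_u]_{u<t}.$$

Since $(\beta/\sigma)V^\top(s-h)=b-b_0=C^\top\delta$, the translation $(g,K)\mapsto(g+\Delta_S,K+\Delta_S^K)$ sends their solutions to solutions of the unplanted equations, with the same $(Y,C)$. For several hidden sets, the sum of the translations has the same property.

We next compare densities. Fix $Y$, and let $O$ be an orthonormal basis matrix of $\mathcal V_{t-1}$. Replace the coordinates $Z^\top O$ by $(\lambda/\sigma)K^{-1}Z^\top O$, which is equivalent to $C$. The Jacobian is a constant times $(\det K)^{\dim\mathcal V_{t-1}}$. Using the inverse Wishart density of $K$, each experiment has density

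$$(\det K)^{\dim\mathcal V_{t-1}-R-1/2}\exp\big(-\tfrac12\mathrm{tr}\,K^{-1}-\tfrac12\|g\|^2\big),$$

up to a factor that is common to all the experiments and depends only on $Y$.

For fixed $(Y,C)$, our map is a translation of the remaining coordinates, so it preserves Lebesgue measure. Also $\|\Delta^K_S\|\le\lambda/\beta\le n^{-1/5}$. For bounded $r$, the factor involving $K$ thus changes by $1+o(1)$ on $\mathcal K_4$.

Write $\mathcal L(\Delta)=\exp(\langle g,\Delta\rangle-\frac12\|\Delta\|^2)$. Let $\mathcal A$ be any event determined by $(Y,C)$ on which the sets concerned are hidden. We have shown that

$$\mathbb P_S(\mathcal A,\ K\in\mathcal K_2)\le2\,\mathbb E_0\big[1_{\mathcal A}1_{\mathcal K_3}\mathcal L(\Delta_S)\big],\tag{13}$$

$$\mathbb E_0\Big[1_{\mathcal A}1_{\mathcal K_3}\mathcal L\Big(\sum_{e\le r}\Delta_{S_e}\Big)\Big]\le2\,\mathbb P_{S_1,\dots,S_r}(\mathcal A)\le2.\tag{14}$$

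*Different sets give nearly orthogonal shifts.* The terms of $\Delta_S$ that contain $s$ are supported on the rows in $S$. Each such row has norm at most $\eta$ in the first block and at most $\sqrt Q\gamma$ in the second. The terms that contain $h$ have total norm at most $d^{-1/2}$ in the first block and $\lesssim\gamma\sqrt{k/d}/\eta$ in the second.

For hidden sets $S$ and $S'$, the products that involve an $h$-term are therefore

$$\lesssim\eta\sqrt{k/d}+\frac{\gamma^2k}{\eta\sqrt d}+\frac1d+\frac{\gamma^2k}{\eta^2d}\lesssim\eta,$$

by (4). Consequently

$$\langle\Delta_S,\Delta_{S'}\rangle\le|S\cap S'|+1.\tag{15}$$

*Moments.* Define

$$\Lambda_i=1_{\mathcal K_3}\,\mathbb E_S\big[1\{S\text{ hidden}\}\,\mathcal L(\Delta_S)\ \big|\ i\in S\big],$$

and take $r=\lceil2/\epsilon\rceil$. Expand $\Lambda_i^r$ using independent copies $S_1,\dots,S_r$, each conditioned to contain $i$. The identity

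$$\prod_e\mathcal L(\Delta_{S_e})=\mathcal L\Big(\sum_e\Delta_{S_e}\Big)\exp\Big(\sum_{e<e'}\langle\Delta_{S_e},\Delta_{S_{e'}}\rangle\Big),$$

together with (14) and (15), gives

$$\mathbb E_0\Lambda_i^r\le2\exp(2r^2)\big(1+r^2\rho^2\exp(r^2)\big)^n=O(1).$$

Here we used $n\rho^2\le2\eta^2$.

By a union bound and (13), the probability in the lemma is at most $2\rho\,\mathbb E_0\sum_{i\in E_t}\Lambda_i$. Split the sum according to whether $\Lambda_i\le n^{1/r}$. Since $|E_t|\lesssim d$, the result is

$$\lesssim\rho\big(d\,n^{1/r}+n\cdot n^{-(r-1)/r}\big)\lesssim\eta\,n^{1/r}\le\sqrt\eta.\qquad∎$$

### Completing the proof

On the event (5), the set $S$ is hidden at time 0. Lemmas 8 and 9, with a union bound over $t\le Q+1$, show that $S\cap E_{Q+1}=\emptyset$ with probability $1-o(1)$. By Lemma 4, the output of any first-order method with at most $\sqrt Q/2$ calls then avoids both copies of $S$ with probability $1-o(1)$.

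By (6), its ratio is at least $n^{-7\epsilon}\min\{\phi_j,\psi_j\}$. The matrix $B$ is nonnegative with probability $1-o(1)$, so averaging gives a single weighted graph on which this holds with probability $1-o(1)$. Taking $c=c_0/3$ and replacing $\epsilon$ by $\epsilon/8$ proves Proposition 3. ∎
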